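# Unit-Capacity Minimum-Cost Circulations to Small Relative Cost Error in Sublinear Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost scaling works from the largest costs down to the smallest, one phase after another. When the costs span many orders of magnitude, the known bounds on the number of phases are at least linear in the size of the network. We show that for unit capacities most of this sequential work can be avoided, provided that each cost may be changed by a small fraction of itself.

Given a unit-capacity network with $m$ edges and costs of arbitrary magnitude, we find a circulation that is optimal after each cost is multiplied by some factor between $1-\epsilon$ and $1+\epsilon$. The algorithm is randomized and runs in $\tilde O(m^{2/3}\log^{1/3}(1/\epsilon))$ time on polynomially many processors. For other integer capacities, $m$ is replaced by the total capacity.

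The circulation is optimal for the given costs when $1/\epsilon$ exceeds a measure of the cancellation around cycles. It is also optimal with high probability when the costs have been randomly perturbed. The method finds the lexicographically first perfect matching of a bipartite graph in $\tilde O(\sqrt m)$ time. We do not obtain a sublinear exact algorithm for all costs.

## 1 Introduction

The successive approximation method of Goldberg and Tarjan [8] finds a minimum-cost circulation by repeatedly halving an error parameter. On a network with $n$ vertices, $m$ edges, and integer costs of absolute value at most $C$, it uses $O(\min\{\log(nC),\,m\log n\})$ refinement steps. Goldberg and Tarjan asked whether the second term can be lowered to $O(n\log n)$.

The number of steps matters most in parallel computation. With small capacities, one refinement step takes only polylogarithmic randomized parallel time [12,14,17], so the running time is essentially the number of steps that must follow one another. This number stays large even when we want only a few significant digits of each cost, because the costs may have $m$ different orders of magnitude. A decision about an expensive edge changes the problem faced by all the cheaper ones.

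We show how to work on all orders of magnitude together. Call a circulation *$\epsilon$-accurate* if it has minimum cost for some cost function $c'$ with

$$|c'(e)-c(e)|\le\epsilon|c(e)|\quad\text{for every edge } e.$$

This is componentwise backward error, studied for combinatorial problems by Orlin, Schulz, and Sengupta [16]. An approximation to the optimal *value* may ignore all sufficiently cheap edges. An $\epsilon$-accurate circulation must treat every edge correctly at its own scale.

Let $M$ be the total capacity, as defined in Section 2; for unit capacities $M=m$. Our main result is the following.

**Theorem 1.1** *For $0<\epsilon\le1/2$, an $\epsilon$-accurate integer circulation in a feasible network with integer capacities can be found in $\tilde O(M^{2/3}\log^{1/3}(1/\epsilon))$ parallel time with high probability. The number of processors is polynomial in $M$, the input length, and $\log(1/\epsilon)$.*

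The notation $\tilde O$ hides factors polylogarithmic in these three quantities.

The theorem also gives exact solutions. Define the *cancellation ratio* $\chi$ to be the maximum of $\sum_{a\in\Gamma}|c(a)|\,/\,|c(\Gamma)|$ over the simple cycles $\Gamma$ of nonzero cost, or 1 if there are none. Always $\chi\le \max\{1,nC\}$, but $\chi$ can be far smaller. For example, if each absolute cost is at least three times the preceding one, then $\chi\le3$ while $\log C=\Omega(m)$.

Table 1 compares the resulting bounds with earlier ones.

| # | Source | Parallel time | Output |
|---|---|---|---|
| 1 | Shortest augmenting paths; Orlin [15] | $m$ ($n$ for assignment) | optimal |
| 2 | Goldberg and Tarjan [8] | $n^2\min\{\log(nC),m\}$ | optimal |
| 3 | Goldberg, Plotkin, Shmoys, and Tardos [6] | $\sqrt m\log(nC)$ | optimal assignment |
| 4 | Orlin and Stein [17] | $\log(nC)$ | optimal |
| 5 | Theorem 1.1 | $m^{2/3}\log^{1/3}(1/\epsilon)$ | $\epsilon$-accurate |
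| 6 | Corollary 5.1 | $m^{2/3}\log^{1/3}(2\chi)$ | optimal |
| 7 | Corollary 5.3 | $\sqrt m$ | lexicographically first perfect bipartite matching |

*Table 1: Time bounds for unit capacities, with polylogarithmic factors omitted. Algorithms 4–7 are randomized.*

Recent strongly polynomial parallel algorithms [11] improve the time attainable with a small amount of work. We allow any polynomial amount of work. Even with this freedom, we know of no earlier bound of the form $n^{1-\Omega(1)}$ for the problems in rows 5 and 7 on sparse graphs. For $m=\tilde O(n)$ and $1/\epsilon$ polynomial in $n$, our bounds are $\tilde O(n^{2/3})$ and $\tilde O(\sqrt n)$.

The method replaces prices by short integer *labels*, which resemble floating-point numbers. In terms of labels, the condition that an edge has zero reduced cost is a monotone polygonal curve with at most nine corners. We spread a small amount of artificial excess over the vertices and use it to drive the labels upward. Each round linearizes the curves and solves one circulation problem with short costs. Excess is held up only on account of a corner, and each corner can hold up only a bounded amount. This limits the number of rounds, however many orders of magnitude are present. The final labels divide the problem into smaller independent ones.

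Several ingredients come from earlier work.

- Running a process until few units remain, and then handling them one at a time, is the plan of Goldberg, Plotkin, and Vaidya [7] for matching and of Mayr and Subramanian [13] for comparator circuits. The square-root bounds for comparator circuits and for stable matching [3] are the closest predecessors of ours.
- Ascending processes with ordinal or nonlinear prices are familiar from stable matchings, markets, and stable flows [2,4,5].
- Creating gaps between weight classes by setting aside one residue class is a shifting argument, used for matchings by Gupta and Peng [10].

## 2 Foundations

In this section we restate the problem in terms of orientations, and we extend approximate optimality by giving each edge its own tolerance.

### 2.1 Definitions

We use the formulation of [8]. Each edge $\{v,w\}$ consists of two arcs $(v,w)$ and $(w,v)$, with integer capacities $u$ and integer costs $c(v,w)=-c(w,v)$. A *pseudoflow* is an antisymmetric function $f\le u$ on the arcs. It is a *circulation* if it conserves flow at every vertex. The *width* of an edge is $u(v,w)+u(w,v)$, and the *total capacity* $M$ is the sum of the widths.

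Fix an integer circulation $f_0$. One can be found by a maximum flow computation of total capacity $O(M)$. Form a multigraph $G$ with $M$ edges, and a *reference orientation* $O_0$ of it, by taking $u(v,w)-f_0(v,w)$ parallel arcs from $v$ to $w$ for every arc $(v,w)$. We discard isolated vertices, so that $n\le2M$, and we assume $M\ge2$.

Reversing an arc corresponds to sending one unit of flow along it. Thus every orientation $O$ of $G$ represents an integer pseudoflow, and the arcs of $O$ are its residual arcs. The *excess* of a vertex is

$$e_O(v)=\operatorname{outdeg}_O(v)-\operatorname{outdeg}_{O_0}(v).$$

Reversing $(v,w)$ moves one unit of excess from $v$ to $w$. The *imbalance* of $O$ is the sum of its positive excesses. An orientation of imbalance zero is *balanced*, and represents a circulation.

If no arc of $O$ leaves a vertex set $S$, then the outdegrees in $S$ add up to the number of edges inside $S$. No orientation has a smaller sum. Hence

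$$\sum_{v\in S}e_O(v)\le0\quad\text{if no arc of } O \text{ leaves } S. \tag{1}$$

### 2.2 Tolerances

For a price function $p$ on the vertices, the reduced cost of an arc is $c_p(v,w)=c(v,w)-p(v)+p(w)$. A *tolerance* is a nonnegative function $\theta$ on the edges. An orientation is *$\theta$-optimal* if there is a price function $p$ such that $c_p(a)\ge-\theta(a)$ for each of its arcs $a$. A constant tolerance gives the notion used in [8].

**Lemma 2.1** *An orientation is $\theta$-optimal if and only if it has no negative cycle for some antisymmetric cost function $c'$ with $|c'-c|\le\theta$.*

*Proof:* Given $p$, let $c'(v,w)$ be the number closest to $p(v)-p(w)$ among those within $\theta(v,w)$ of $c(v,w)$. This function is antisymmetric, and $c'_p\ge0$ on the arcs of the orientation.

Conversely, let $p(v)$ be the minimum $c'$-cost of a directed path starting at $v$, the empty path included. Then $c'_p\ge0$ on the arcs, so $c_p\ge-\theta$. ∎

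Both conversions take $\tilde O(1)$ time, the second by repeated squaring. The first treats parallel copies of an edge alike. Thus a balanced $\theta$-optimal orientation with $\theta=\epsilon|c|$ represents an $\epsilon$-accurate circulation.

**Lemma 2.2** *A $\theta$-optimal orientation of imbalance $k$, given with its prices, can be made into a balanced $\theta$-optimal orientation in $\tilde O(k+1)$ time.*

*Proof:* Compute $c'$ as in Lemma 2.1. By (1), a vertex of positive excess can reach a vertex of negative excess. Reverse a simple path of minimum $c'$-cost between them. Augmenting along a shortest path creates no negative cycle, and it lowers the imbalance by one. Repeat $k$ times with the same $c'$. ∎

### 2.3 A Subroutine for Short Costs

We use the following known result.

**Theorem 2.3 ([12,14,17])** *Suppose a network has integer capacities of total $P$ and integer costs of at most $\beta$ bits. An optimal integer circulation and optimal integer prices can be found in $\tilde O(\beta)$ time with high probability, using a number of processors polynomial in $P$ and $\beta$.*

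For polynomially bounded costs, the problem reduces to minimum-weight perfect matching with unary weights [12,14]. A wrong answer is detected by testing for feasibility and negative cycles.

Longer costs take $O(\beta+\log n)$ refinement steps, each of which is a problem with small costs. Indeed, suppose all residual arcs have $c_p\ge-\eta$. Treat each as a separate one-way arc of cost $\min\{\lceil2c_p/\eta\rceil,2n\}$, and solve this problem. All these costs are at least $-2$, so arcs of cost $2n$ carry no flow. Add the solution to the circulation, and add $\eta/2$ times its prices to $p$. All residual arcs now have $c_p\ge-\eta/2$.

This subroutine is our only use of randomization.

## 3 A Labeling Algorithm

In this section we solve a problem in which costs have been replaced by monotone curves. Section 4 chooses the curves.

### 3.1 Curves and Labels

Fix a positive integer $R$. A *curve* is a polygonal line running from $(-\infty,-\infty)$ to $(\infty,\infty)$ with the following properties.

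- Each segment has direction $(1,0)$, $(0,1)$, or $(1,1)$.
- Outside the square $[-R,R]^2$, the curve follows the main diagonal.
- The segments meet at no more than nine integer points, called *corners*. For convenience, $(R+1,R+1)$ is always one of them.

Each arc $a=(v,w)$ has a curve $\Gamma_a$. The curve of the opposite arc $\bar a$ is obtained by exchanging coordinates. Define

$$\tau_a(t)=\max\{s:(s,t)\in\Gamma_a\}.$$

Given an integer *label* $x(v)$ for each vertex, the arc $a$ is *legal* if $x(v)\le\tau_a(x(w))$. By monotonicity:

- $a$ is legal if and only if some $(s,t)\in\Gamma_a$ has $s\ge x(v)$ and $t\le x(w)$;
- $\bar a$ is legal if and only if some $(s,t)\in\Gamma_a$ has $s\le x(v)$ and $t\ge x(w)$.

The point $(\tau_a(x(w)),x(w))$ shows that at least one of the two arcs is legal.

**Theorem 3.1** *For any integer $r$ with $1\le r\le M$, one can find labels in $[-R,R]$ and an orientation $O$ of $G$ such that*

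*(a) every arc of $O$ is legal;*

*(b) the imbalance of $O$ is at most $r$;*

*(c) at most $n/2$ labels are positive, and at most $3n/4$ are negative.*

*The time needed is $\tilde O((M/r)\log(2R))$.*

### 3.2 The Advance Operation

The algorithm works on the multigraph that has $n$ copies of every edge of $G$. It maintains an orientation $Q$ of this multigraph and labels $x$. Excess is measured against the initial orientation, which consists of $n$ copies of $O_0$.

Each vertex starts with $r$ *tokens*, and reversing an arc moves a token from its tail to its head. Thus $v$ holds $r+e_Q(v)$ tokens. Of these, $k(v)$ are *retired* and the others are *active*. Figure 1 gives the algorithm.

```
procedure label(G, O_0, r);
    [initialization]
    Q ← n copies of O_0;
    ∀v, x(v) ← −R and k(v) ← 0;
    [loop]
    while fewer than rn/2 tokens are retired do advance;
    let O be an orientation of G of minimum imbalance
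        among those whose arcs are all legal;
    return(x, O);
end.
```

*Figure 1: The labeling algorithm.*

The algorithm maintains two invariants.

- **(I1)** All labels lie in $[-R,R]$, and all arcs of $Q$ are legal.
- **(I2)** For each $v$, $0\le k(v)\le\min\{2r,\,r+e_Q(v)\}$. If $x(v)<0$ then $k(v)=0$, and if $x(v)>0$ then $k(v)=2r$.

Both hold initially, since $(-R,-R)$ lies on every curve.

For an arc $a=(v,w)$ of $Q$, let

$$P_a=(\tau_a(x(w)),\,x(w)),\qquad d_a=\tau_a(x(w))-x(v)\ge0.$$

By the definition of $\tau_a$, the curve leaves $P_a$ either diagonally or vertically. Let $N_a$ be the first corner strictly after $P_a$. In the diagonal case, define $\ell_a$ by $N_a=P_a+(\ell_a,\ell_a)$. In the vertical case, put $\ell_a=0$.

The operation *advance* builds an auxiliary network. It contains the original vertices, a vertex $z_a$ for every arc $a=(v,w)$ of $Q$, and a sink $\omega$. Its arcs are as follows.

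| Arc | Capacity | Cost |
|---|---|---|
| $(v,z_a)$ | $1$ | $d_a$ |
| $(z_a,w)$ | $2$ | $0$ |
| $(z_a,\omega)$ | $2$ | $\ell_a$ |
| $(v,\omega)$, if $k(v)<2r$ | $2r-k(v)$ | $-x(v)$ |

All costs lie in $[0,2R+1]$. Each vertex supplies one unit for each active token, and all supply must reach $\omega$.

This problem is feasible. A vertex $v$ has at most $\operatorname{outdeg}_Q(v)+r-k(v)$ active tokens. It can send $\operatorname{outdeg}_Q(v)$ units to $\omega$ through its own vertices $z_a$, and $2r-k(v)$ units directly.

Compute a minimum-cost integer flow and integer prices $\pi$ with $\pi(\omega)=0$. For an auxiliary arc $(i,j)$ of cost $g$, the optimality conditions are

$$\text{unsaturated}\Rightarrow\pi(i)-\pi(j)\le g,\qquad \text{carrying flow}\Rightarrow\pi(i)-\pi(j)\ge g. \tag{2}$$

We may assume $\pi\ge0$, because replacing $\pi$ by $\max\{\pi,0\}$ preserves (2). The first condition survives because $g\ge0$. For the second, decompose the flow into paths and cycles. Prices along a path to $\omega$ are already nonnegative. A cycle in an optimal flow consists of arcs with $g=0$, and the replacement preserves weak inequalities between prices.

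An arc $a=(v,w)$ of $Q$ is *used* if $(v,z_a)$ carries flow. A used arc is *passed* if its unit continues to $w$, and *stalled* if its unit goes to $\omega$. Figure 2 gives the update.

```
advance.
Action: solve the auxiliary problem, obtaining a flow and prices π ≥ 0;
        ∀v, x(v) ← x(v) + π(v);
        ∀v, increase k(v) by the flow on (v, ω);
        reverse every passed arc;
        reverse every stalled arc whose opposite is legal
            for the new labels.
```

*Figure 2: The advance operation.*

The token of a stalled arc remains active. It ends at the head of the arc if the arc is reversed, and at the tail otherwise.

### 3.3 Analysis of the Labeling Algorithm

Write $x'=x+\pi$ for the new labels. For an arc $a=(v,w)$ of $Q$, put $h=\min\{\pi(w),\ell_a\}$. The point

$$(s,t)=P_a+(h,h)$$

lies on $\Gamma_a$, and $t\le x'(w)$.

The two arcs leaving $z_a$ are never saturated, so $\pi(z_a)\le h$. If $a$ is passed, then $\pi(z_a)=h=\pi(w)$. If $a$ is stalled, then $\pi(z_a)=h=\ell_a$. Applying (2) to $(v,z_a)$ gives

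$$x'(v)\le s\ \text{ if } a \text{ is unused},\qquad x'(v)\ge s\ \text{ if } a \text{ is used}. \tag{3}$$

**Lemma 3.2** *The advance operation preserves (I1) and (I2).*

*Proof:* An unused arc has $s\ge x'(v)$ and $t\le x'(w)$, so it remains legal. A passed arc has $s\le x'(v)$ and $t=x'(w)$, so its opposite is legal. A stalled arc is left in a legal direction by construction.

By flow conservation, the tokens at $v$ after the update are those retired there, together with those left there by stalled arcs. Hence $k(v)\le r+e_Q(v)$. If $(v,\omega)$ carries flow, then (2) gives $x'(v)\ge0$. If the new value of $k(v)$ is below $2r$, then $(v,\omega)$ is unsaturated, and (2) gives $x'(v)\le0$. Since labels never decrease, (I2) follows.

It remains to bound the labels. Let $S=\{v:x'(v)>R\}$. Since $\tau_a(t)\le R$ whenever $t\le R$, no legal arc leaves $S$. By (1), applied to $Q$, the set $S$ holds at most $r|S|$ tokens. By (I2) it holds at least $2r|S|$. Thus $S$ is empty. ∎

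The next lemma is what limits the number of rounds.

**Lemma 3.3** *Each edge copy is stalled at most 18 times, in its two directions together.*

*Proof:* Say that a corner $(s,t)$ of the curve of $(v,w)$ is *reached* if $x(v)\ge s$ and $x(w)\ge t$. This does not depend on the direction of the edge, and a reached corner remains reached.

Charge a stall of $a=(v,w)$ to the corner $N_a=(s^*,t^*)$. Before the operation, $t^*>x(w)$, so only unreached corners are charged. By (3), the pair $(x'(v),x'(w))$ is at least $P_a+(\ell_a,\ell_a)$ in both coordinates.

In the diagonal case, $N_a$ is therefore reached at once. In the vertical case, $x'(v)\ge s^*$, so $N_a$ is reached at once unless $x'(w)<t^*$.

Suppose that $x'(w)<t^*$. Then $N_a$ itself shows that $\bar a$ is legal, and the arc is reversed. Consider the next operation, if any, that uses this edge copy. It uses the arc $\bar a=(w,v)$. The label of $v$ is at least $s^*$, and $\tau_{\bar a}(s^*)\ge t^*$. By (3), that operation leaves $w$ with a label of at least $t^*$, and the corner is reached.

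Thus each of the nine corners is charged at most twice. ∎

*Proof of Theorem 3.1:* Every token that is active after an advance has just stalled. Each advance but the last therefore causes more than $rn/2$ stalls. By Lemma 3.3 there are at most $18nM$ stalls in all, so there are at most $1+36M/r$ advances. Each auxiliary network has total capacity $O(nM)$, and Theorem 2.3 gives the time bound.

There are $rn$ tokens, and a vertex with a positive label has retired $2r$ of them. Hence at most $n/2$ labels are positive. At termination at least $rn/2$ tokens are retired, at most $2r$ per vertex, and all at vertices with nonnegative labels. Hence at least $n/4$ labels are nonnegative. This proves (c).

Call an edge of $G$ *free* if both its directions are legal. All copies of any other edge point in its one legal direction. Averaging the $n$ copies gives an orientation of $G$ that is fractional only on free edges. Its excess at $v$ is $e_Q(v)/n\ge-r/n$. The excesses sum to zero, so its imbalance is at most $r$.

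Minimizing the imbalance over such fractional orientations is a maximum flow problem on the free edges, with integer data. It has an integer optimum, which Theorem 2.3 finds. This proves (a) and (b). ∎

## 4 Layered Costs

We now treat costs that fall into well-separated groups. Let $W$ be a positive integer, and put $H=(n+2)W$. Costs are *$W$-layered* if there are positive rational *units* $\delta_1,\ldots,\delta_L$ with

$$\delta_{j+1}\ge32H\delta_j \tag{4}$$

such that every nonzero cost is $\gamma\delta_j$ for some $j$ and some integer $\gamma$ with $1\le|\gamma|\le W$. Such an edge is in *layer* $j$. Edges of cost zero are in layer 0. We drop empty layers, so that $L\le M$, and we set $\delta_{L+1}=32H\delta_L$.

Throughout this section, the tolerance $\theta$ is $2\delta_j$ on layer $j\ge1$ and zero on layer 0.

**Theorem 4.1** *Given $W$-layered costs and their units, a balanced $\theta$-optimal orientation can be found in $\tilde O(\sqrt{M\log(2W)})$ time with high probability.*

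### 4.1 The Recursive Method

Put $R=LH$. *Block* $j$ consists of the labels $x$ with $(j-1)H<|x|\le jH$. Define

$$\phi_j(x)=\operatorname{sign}(x)\max\{0,\ |x|-(j-1)H\}.$$

Informally, a label $x$ in block $j$ stands for the price $\phi_j(x)\delta_j$. An edge of layer $j$ regards prices in lower blocks as zero. Compared with prices in higher blocks, its own cost is negligible.

An edge of layer 0 gets the main diagonal as its curve. For an edge of layer $k\ge1$, take the arc whose cost $\gamma\delta_k$ is positive, and put $A=(k-1)H$ and $B=kH$. Its curve joins the points

$$(-B,-B),\ (-B+\gamma,-B),\ (-A,-A-\gamma),\ (A,-A-\gamma),$$
$$(A+\gamma,-A),\ (A+\gamma,A),\ (B,B-\gamma),\ (B,B)$$

in this order, and otherwise follows the main diagonal. With $(R+1,R+1)$, it has at most nine corners.

**Lemma 4.2** *Let $(v,w)$ be a legal arc of layer $k\ge1$ and cost $\gamma\delta_k$, where $\gamma$ has either sign.*

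*(a) If $|x(w)|\le kH-W$, then $\phi_k(x(v))\le\phi_k(x(w))+\gamma$.*

*(b) If $x(v)>x(w)$, then both labels lie in $[-kH,kH]$, and $\phi_k(x(v))-\phi_k(x(w))\le W$.*

*Proof:* Consider the point $(s,t)=(\tau_{(v,w)}(x(w)),x(w))$, for which $s\ge x(v)$.

From its second corner to its seventh, the curve satisfies $\phi_k(s)=\phi_k(t)+\gamma$. Every other point of the curve has both coordinates greater than $kH-W$ in absolute value. Since $\phi_k$ is nondecreasing, (a) follows.

In case (b) we have $s\ge x(v)>t$, so the point is off the main diagonal. All such points of the curve lie in $[-kH,kH]^2$ and satisfy $|\phi_k(s)-\phi_k(t)|\le W$. ∎

Suppose labels have been computed. Each block has a positive half and a negative half. Divide each half into $n+2$ runs of $W$ consecutive integers. Among the $n+1$ runs closest to zero, at least one contains no vertex label. Choose such a run and call it the *separator* of that half.

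The *level* of $v$ is one plus the number of separators between $0$ and $x(v)$. A vertex of level $j\le L$ satisfies

$$|x(v)|\le jH-W. \tag{5}$$

A *piece* is a maximal set of vertices whose labels have the same sign, the same level $j$, and the same value of $\phi_j$. Pieces occupy disjoint intervals of labels, so they are linearly ordered.

An edge is *internal* if both its ends lie in one piece and its layer is less than the level of that piece. These are the edges that the labels are too coarse to decide. Figure 3 gives the method. The parameter $r$ is chosen below, and recursive calls keep the original $H$, $R$, and units.

```
procedure layered(G, O_0);
    if all costs in G are zero then return(O_0);
    (x, O) ← label(G, O_0, min{r, number of edges of G});
    choose separators and form the pieces;
    for every piece X in parallel do begin
        let G_X be the graph of the internal edges of X;
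        replace the restriction O_X of O to G_X by layered(G_X, O_X);
    end;
(*) make O balanced, using Lemma 2.2;
    return(O);
end.
```

*Figure 3: The method for layered costs.*

The reference orientation of a recursive call is the current orientation of its edges. Thus the recursive calls change no excess.

### 4.2 Analysis of the Recursive Method

**Lemma 4.3** *If the recursive calls return balanced $\theta$-optimal orientations, then $O$ is $\theta$-optimal just before line $(*)$. Prices showing this can be computed in $\tilde O(1)$ time.*

*Proof:* Consider a piece of level $j$. The path construction in Lemma 2.1 gives prices $p'$ for its internal edges. If $j=1$, these prices are zero. If $j\ge2$, then by (4),

$$|p'(v)|\le n(W+2)\delta_{j-1}\le3H\delta_{j-1}\le\delta_j/8.$$

For a vertex $v$ of level $j$, define

$$p(v)=\Bigl(\phi_j(x(v))+\tfrac12\operatorname{sign}x(v)\Bigr)\delta_j+p'(v).$$

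Then

$$|p(v)-\phi_j(x(v))\delta_j|\le\tfrac58\delta_j. \tag{6}$$

If $j\le L$, it follows from (4), (5), and (6) that

$$|p(v)|\le H\delta_j\le\delta_{j+1}/32. \tag{7}$$

Suppose the piece of $v$ precedes the piece of $w$, and let $j$ be the larger of their levels. We claim that

$$p(w)-p(v)\ge\delta_j/4. \tag{8}$$

If the levels are equal, the first terms in the definition of $p$ differ by at least $\delta_j$, and the second terms by at most $\delta_j/4$. If the levels differ, the vertex of level $j$ has a price of absolute value at least $3\delta_j/8$, with the sign of its label. By (7), the other price has absolute value at most $\delta_j/32$. This proves (8).

The first term of $p$ is constant on each piece. Hence internal arcs satisfy $c_p\ge-\theta$.

Let $a=(v,w)$ be any other arc of $O$. It is legal, since the recursive calls did not touch it. Let $k$ be its layer, and let $j$ be the larger level of its ends.

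*Case 1: $j\le k$.* By (5), Lemma 4.2(a) applies. Each end $y$ satisfies

$$|p(y)-\phi_k(x(y))\delta_k|\le\delta_k.$$

For an end of level $k$ this follows from (6). For an end of lower level, $\phi_k(x(y))=0$ and it follows from (7). Therefore $p(v)-p(w)\le c(a)+2\delta_k$, which says that $c_p(a)\ge-\theta(a)$.

*Case 2: $j>k$.* Since $a$ is not internal, its ends lie in different pieces.

Suppose that $x(v)>x(w)$. Then $k\ge1$, and Lemma 4.2(b) applies. No separator of block $k$ lies between the two labels, for then their values of $\phi_k$ would differ by more than $W$. One label lies beyond such a separator, because $j>k$. Thus both lie beyond the same separator, and both are in block $k$. They have the same sign, level $k+1$, and $\phi_{k+1}=0$. This puts $v$ and $w$ in one piece, a contradiction.

Hence the piece of $v$ precedes that of $w$. By (4) we have $|c(a)|\le\delta_j/32$, and (8) gives $c_p(a)\ge0$. ∎

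*Proof of Theorem 4.1:* Let $\beta=\lceil\log_2(MW)\rceil$. If $\beta\ge M$, orient every edge so that its cost is nonnegative, and apply Lemma 2.2. This takes $\tilde O(M)$ time, which is within the bound.

Otherwise run the method of Figure 3 with $r=\lceil\sqrt{M\beta}\rceil$.

The piece with label zero has level 1. Its internal edges have cost zero, and its recursive call returns at once. Every other piece has only positive labels or only negative labels. By Theorem 3.1(c), it contains at most three quarters of the vertices. The recursion therefore has depth $O(\log n)$.

Correctness follows by induction from Lemmas 4.3 and 2.2.

Since $\log R=O(\beta)$, labeling takes $\tilde O(M\beta/r)$ time in each call. The imbalance at line $(*)$ is at most $r$, so that line takes $\tilde O(r)$ time. Calls at the same depth run in parallel, and the total time is $\tilde O(\sqrt{M\beta})$. ∎

## 5 Arbitrary Costs

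General costs need not have the gaps that Section 4 requires. We create gaps by setting aside a small fraction of the edges.

### 5.1 Creating Layers

*Proof of Theorem 1.1:* Put

$$Z=32(n+2),\qquad b=\lceil\log_2(4Z/\epsilon)\rceil,\qquad K=\lceil(M/b)^{1/3}\rceil.$$

If $b\ge M$, orient every edge so that its cost is nonnegative, and apply Lemma 2.2. The time is $\tilde O(M)$, which is within the bound. Assume from now on that $b<M$.

*Band* $i$ consists of the edges of $G$ with $2^{ib}\le|c|<2^{(i+1)b}$. Choose a residue class modulo $K$ whose bands together contain at most $M/K$ edges, and set those edges aside.

For each $i$ in the chosen class, make one layer from the bands $i+1,\ldots,i+K-1$, with unit $\delta=Z\,2^{ib}$. Every edge of this layer satisfies

$$4\delta/\epsilon\le|c|<(2^{Kb}/Z)\,\delta.$$

Round its cost toward zero to a multiple of $\delta$. The units of different layers differ by a factor of at least $2^{Kb}$. Hence the rounded costs are $W$-layered for $W=\lfloor2^{Kb}/Z\rfloor$.

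Apply Theorem 4.1 to the edges that were not set aside. We obtain a balanced orientation of them, together with prices $p$. In terms of the original costs, an arc in a layer with unit $\delta$ has

$$c_p\ge-3\delta\ge-\epsilon|c|,$$

and an arc of cost zero has $c_p\ge0$.

Now orient every edge that was set aside so that $c_p\ge0$. The resulting orientation of $G$ is $\theta$-optimal for $\theta=\epsilon|c|$. Its imbalance is at most $M/K$, and Lemma 2.2 makes it balanced. By Lemma 2.1, it then represents an $\epsilon$-accurate circulation.

The total time is

$$\tilde O\bigl(\sqrt{MKb}+M/K\bigr)=\tilde O\bigl(M^{2/3}b^{1/3}\bigr).\qquad\blacksquare$$

*Remark:* The algorithm needs only the sign, the exponent, and the first $O(\log(1/\epsilon))$ significant bits of each cost. If the costs are rounded with relative error at most $\epsilon/3$, then an $(\epsilon/3)$-accurate circulation for the rounded costs is $\epsilon$-accurate for the original ones. In this sense the theorem also applies to real costs.

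### 5.2 Exact Solutions

For integer costs, an absolute error below $1/n$ guarantees optimality [8, Theorem 2.3]. For relative error, the corresponding threshold is $1/\chi$.

**Corollary 5.1** *If $\epsilon<1/\chi$, every $\epsilon$-accurate circulation is optimal. An optimal circulation can be found in $\tilde O(M^{2/3}\log^{1/3}(2\chi))$ time with high probability, without knowing $\chi$.*

*Proof:* A simple residual cycle $\Gamma$ of an $\epsilon$-accurate circulation satisfies

$$c(\Gamma)\ge-\epsilon\sum_{a\in\Gamma}|c(a)|.$$

If $c(\Gamma)<0$, this gives $\chi\ge1/\epsilon$, a contradiction. For the second statement, try $\epsilon=2^{-1},2^{-2},2^{-4},\ldots$ until the result has no negative residual cycle. ∎

Randomly perturbed costs may have a large cancellation ratio, since there are exponentially many cycles. Only cycles near the optimum matter, however. The following proof uses the isolation argument of [1,14].

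**Corollary 5.2** *Replace each cost $c(e)$ by $\tilde c(e)=(1+\xi_e)c(e)$, where the $\xi_e$ are independent, lie in $[-1/2,1/2]$, and have densities at most $\rho$. For $0<\eta<1$, an optimal circulation for $\tilde c$ is found in $\tilde O(M^{2/3}\log^{1/3}(2\rho/\eta))$ time, with probability at least $1-\eta$ over the perturbation.*

*Proof:* Take $\epsilon=\eta/(3nM\rho)$. Suppose an $\epsilon$-accurate integer circulation $f$ is not optimal, and let $f^*$ be an optimal integer circulation. Decompose $f^*-f$ into unit flows around simple cycles, each agreeing with it in direction. One of these cycles, $\Gamma$, has negative cost.

Let $e$ be an edge of $\Gamma$ with largest $|\tilde c(e)|$. The cycle is residual for $f$, so

$$-\tilde c(\Gamma)\le\epsilon n|\tilde c(e)|\le D_e,\qquad\text{where } D_e=\tfrac32\epsilon n|c(e)|.$$

Thus $f^*-\Gamma$ is a circulation that differs from $f^*$ by one unit on $e$ and costs at most $D_e$ more.

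Fix all costs except that of $e$. The optimal value is a concave piecewise-linear function of $\tilde c(e)$. Its slopes are integer flow values on $e$, so its number of breakpoints is at most the width of $e$.

Some breakpoint must lie within $D_e$ of $\tilde c(e)$. Otherwise $f^*$ would remain optimal when $\tilde c(e)$ moves by slightly more than $D_e$ in either direction. In one of these directions, $f^*-\Gamma$ would become cheaper than $f^*$.

For each breakpoint, the probability that $\tilde c(e)$ lies within $D_e$ of it is at most $3\epsilon n\rho$. Summing over breakpoints and edges gives at most $3\epsilon nM\rho=\eta$. ∎

When the objective is a strict order of priorities, we may choose the costs ourselves, and no edges need be set aside. Order the edges of a bipartite graph as $e_1,\ldots,e_m$. The *lexicographically first perfect matching* contains $e_1$ if possible, subject to this contains $e_2$ if possible, and so on.

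**Corollary 5.3** *The lexicographically first perfect matching of a bipartite graph, if there is one, can be found in $\tilde O(\sqrt m)$ time with high probability, on polynomially many processors.*

*Proof:* Find any perfect matching. Direct its edges from right to left and all other edges from left to right. With this as reference, the balanced orientations correspond exactly to the perfect matchings.

Take $W=4$ and $\delta_j=(32H)^j$. Give $e_i$ the cost $-4\delta_{m+1-i}$ from left to right, and apply Theorem 4.1.

Suppose the resulting matching is not lexicographically first. Consider the earliest edge on which the two matchings differ, and the alternating cycle through it. This is a directed cycle of the resulting orientation. Its arc of highest layer, say layer $j$, has cost $-4\delta_j$. The sum of $c+\theta$ around the cycle is therefore at most

$$-2\delta_j+6\sum_{i<j}\delta_i<0.$$

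This contradicts $\theta$-optimality. ∎

## 6 Remarks

We have not found a sublinear exact algorithm for all costs. Cancellation is the obstacle. If expensive edges cancel around a cycle, the choice between its two directions depends on much cheaper edges. The horizontal and vertical segments of our curves discard this dependence. Even exact ties among costs with few significant bits, as in rank-maximal matching, fall outside Corollary 5.1 as a source of sublinear bounds.

Some dependence on the capacities is to be expected. A maximum flow problem is a circulation problem with a single nonzero cost, and hence with $\chi=1$. With capacities in binary it is P-complete [9]. This leaves room for a bound that is sublinear in $m$ and only logarithmic in the largest capacity. Our count of stalls is proportional to the total capacity and does not give one.

The exponent $2/3$ arises only from creating gaps in Section 5.1. A way of linking neighboring layers with few corners might give exponent $1/2$ for all costs. Going below $1/2$ would require more. Theorem 4.1 covers lexicographically first maximal matching in bipartite graphs, and with it the evaluation of comparator circuits, for which the square-root bound of [13] is the best we know.

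Finally, the number of processors is a large polynomial, inherited mainly from Theorem 2.3. The advance operation accepts any exact algorithm for its auxiliary problem, so any improvement to that subroutine carries over.
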